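# The limits of consistent deviations in establishing the uniqueness of dynamic Groves mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether consistent deviations can establish the uniqueness of dynamic Groves mechanisms whenever it holds. We consider one player with a smooth valuation and bounded transfers. The type follows an action-independent kernel that contracts the Wasserstein distance and dominates a positive multiple of Lebesgue measure. Uniqueness then holds, and in dimension one consistent deviations prove it. In every dimension $d\ge2$ and for every $\varepsilon\in(0,1)$, we construct such a kernel, with a continuous density within $\varepsilon$ of uniform, for which they do not. In a linear pricing problem with discount factor at least $\varepsilon$, every stationary representation of this kernel by i.i.d. shocks leaves some non-Groves mechanism immune to all consistent deviations. A variant with finitely many atoms shows that Property A of Yoon (2020) is not necessary for uniqueness. It also shows that the conclusion of the irrelevance theorem of Eső and Szentes (2017) can fail, by an arbitrarily large revenue factor, for all stationary action-independent representations at once.

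Keywords: Groves mechanism, dynamic mechanism design, consistent deviations, payoff equivalence, multi-dimensional types

## 1 Introduction

A designer who wants efficient decisions and truthful reports often has no alternative to a Groves mechanism. Green and Laffont (1977) proved this for rich domains of valuations and Holmström (1979) for smoothly connected domains, while Carbajal (2010) studied valuations that have only one-sided derivatives. For types that change over time, Cavallo (2008) obtained uniqueness on the unrestricted domain, and Yoon (2020) treated restricted domains with multi-dimensional types. Yoon represents the type process as a function of the initial type and of i.i.d. shocks. He then considers only *consistent deviations*, in which a player lies about the initial type and afterwards updates the lie with the true shocks. This makes the problem static. Uniqueness follows from regularity assumptions and a condition, Property A, that excludes concave kinks in the total valuation.

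A kernel has many representations, and the total valuation depends on which one is used. The strongest form of the method therefore lets the analyst choose the representation and use every inequality that consistent deviations supply. We show that even this form can fail, for nearly independent types, as soon as types have two dimensions.

Section 2 describes a one-player environment with action-independent transitions and gives two benchmarks. If the kernel is a Wasserstein contraction, dynamic Groves mechanisms are unique among mechanisms with bounded transfers (Theorem 1). If moreover the type is one-dimensional and the kernel dominates a positive multiple of Lebesgue measure, consistent deviations suffice to prove this (Theorem 2).

Section 3 contains the main result (Theorem 3). For $d\ge2$ we construct kernels in the same class, with contraction coefficient at most $\varepsilon$, for a problem of pricing $d$ goods. When the discount factor is at least $\varepsilon$, a consistent lie causes a first-order loss of surplus, at every type, in every direction and under every stationary representation. Consistent deviations then leave the transfers undetermined, and Property A fails although uniqueness holds (Corollary 1). Section 4 concludes.

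The result also bears on payoff equivalence more broadly. Consistent deviations underlie the envelope formulas of Pavan *et al.* (2014) and Bergemann and Strack (2015). They also underlie the irrelevance theorem of Eső and Szentes (2017), by which a principal who implements a given rule gains nothing from observing the later shocks. These papers have one-dimensional types. Known limitations of the approach concern discrete initial types (Krähmer and Strausz, 2015) and relaxed solutions that are not implementable (Battaglini and Lamba, 2019). In our Example 1, which uses the kernel with atoms, the type space is convex, the rule is implementable and payoff equivalence holds. Yet observing the shocks raises the revenue from almost nothing to the whole surplus.

The closest mathematical work is Li and Anantharam (2019). Building on Naor and Schechtman (2007), they show that the distributions on the plane cannot be coupled simultaneously so that every pair is within a constant factor of its optimal transport cost. See Gartland and Ostrovskii (2026) for recent lower bounds on the related embedding problem. We borrow two ideas from this literature: distributions that are uniform except for one missing point, and the use of a Sobolev-type inequality on a grid. Those results concern a single draw, however, and a large loss in one period only changes a constant. We need the distributions to form a contracting kernel on the type space itself, and we need the loss to compound over time whichever regions and directions the representation favors.

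## 2 The Dynamic Groves Mechanism and Consistent Deviations

*2.1. The environment*

There is one player, whose type in period $t=0,1,\ldots$ is $\theta^t\in\Theta=(0,1)^d$. Subscripts on types denote coordinates, and $|\cdot|$ is the Euclidean norm. Given actions $a^t$ in a Borel space $A$ and payments $z^t$, the player receives $\sum_t\delta^t(v(\theta^t,a^t)-z^t)$, where $\delta\in(0,1)$. The valuation $v$ is net of production costs, bounded and measurable. Its gradient $\nabla v$ with respect to the type is bounded by $L$ and is $L$-Lipschitz in the type.

Given $\theta^t=\theta$, the next type has distribution $p_\theta$, whatever the action. We call the kernel $p$ *$\kappa$-Lipschitz* if
$$\Big|\int\phi\,d(p_\theta-p_r)\Big|\le\kappa|\theta-r|$$
for all $\theta,r$ and all 1-Lipschitz functions $\phi$. By Kantorovich–Rubinstein duality, this holds exactly when each pair $p_\theta,p_r$ has a coupling with expected distance at most $\kappa|\theta-r|$.

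Fix a measurable rule $a^*(\theta)\in\arg\max_a v(\theta,a)$, which we assume to exist. Using it in every period is outcome efficient, and total welfare satisfies $W(\theta)=v(\theta,a^*(\theta))+\delta\int W\,dp_\theta$. Put
$$\ell(\theta,r)=v(\theta,a^*(\theta))-v(\theta,a^*(r))\ge0,\qquad q(\theta)=\nabla v(\theta,a^*(\theta)).$$
The bounds on $\nabla v$ and Taylor's formula give
$$\ell(\theta,r)+\ell(r,\theta)\le\min\big\{2L|\theta-r|,\ (\theta-r)\cdot(q(\theta)-q(r))+L|\theta-r|^2\big\}.\tag{1}$$

Our leading case is the *$d$-good environment*, which has the valuation of Yoon's pricing example for each of $d$ goods:
$$A=[0,1]^d,\qquad v(\theta,a)=\sum_i(\theta_i-\tfrac12)a_i,\qquad a_i^*(\theta)=\mathbf 1\{\theta_i\ge\tfrac12\}.$$

*2.2. The dynamic Groves mechanism*

An outcome efficient mechanism answers a report $r$ with the action $a^*(r)$ and a charge $z(h,r)$, where $h$ lists the earlier reports. Throughout, $z$ is measurable and uniformly bounded. The total transfer under truth-telling is the bounded solution of $Z_h(\theta)=z(h,\theta)+\delta\int Z_{(h,\theta)}\,dp_\theta$.

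The mechanism is *periodic ex-post incentive compatible* if no single lie followed by truth-telling is profitable, that is, if
$$W(\theta)-Z_h(\theta)\ge v(\theta,a^*(r))-z(h,r)+\delta\int(W-Z_{(h,r)})\,dp_\theta$$
for all $h,\theta,r$. Equivalently,
$$Z_h(\theta)-Z_h(r)\le\ell(\theta,r)+\delta\int Z_{(h,r)}\,d(p_\theta-p_r).\tag{2}$$

**Definition 1.** An outcome efficient mechanism is a dynamic Groves mechanism if each $Z_h$ is constant on $\Theta$.

For stationary transfers, this is the one-player case of Yoon's definition. The first benchmark combines a standard Lipschitz estimate from dynamic programming (see Hinderer, 2005) with the usual subdivision argument for payoff equivalence. It uses no representation.

**Theorem 1.** *If $p$ is $\kappa$-Lipschitz and $\delta\kappa<1$, then every outcome efficient and periodic ex-post incentive compatible mechanism is a dynamic Groves mechanism.*

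Proof: Let $B=2L/(1-\delta\kappa)$. Since transfers are bounded, there is $b\ge0$ such that $Z_h(x)-Z_h(y)\le B|x-y|+b$ for all $h,x,y$. Integrate this against an optimal coupling of $p_\theta$ and $p_r$. By (1) and (2),
$$Z_h(\theta)-Z_h(r)\le(2L+\delta\kappa B)|\theta-r|+\delta b=B|\theta-r|+\delta b.$$
Iteration shows that every $Z_h$ is $B$-Lipschitz.

Let $B^*$ be the least common Lipschitz constant of the $Z_h$. Divide the segment from $r$ to $\theta$ into $N$ equal parts and add the inequalities (2) for these parts. By (1), the terms in $\ell$ sum to at most $[(\theta-r)\cdot(q(\theta)-q(r))+L|\theta-r|^2]/N$. The other terms sum to at most $\delta\kappa B^*|\theta-r|$. Letting $N\to\infty$ gives $B^*\le\delta\kappa B^*$, so $B^*=0$. *Q.E.D.*

*2.3. The consistent deviations*

**Definition 2.** A (stationary) representation of $p$ consists of a probability space $\Omega$ and a measurable map $k:\Theta\times A\times\Omega\to\Theta$ such that $k(\theta,a,\cdot)$ has distribution $p_\theta$ for all $\theta,a$. It is *action-free* if it does not depend on $a$. Given i.i.d. shocks $\omega^t\in\Omega$, the consistent deviation from $\theta^0=\theta$ to $r^0=r$ generates the types and reports
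$$\theta^{t+1}=k(\theta^t,a^*(r^t),\omega^{t+1}),\qquad r^{t+1}=k(r^t,a^*(r^t),\omega^{t+1}).$$

*Note:* Yoon's formulas update the true type with $a^*(\theta^t)$ in place of $a^*(r^t)$. That convention amounts to using the action-free representation $k(\theta,a^*(\theta),\omega)$, so our results cover it too.

Both $(\theta^t)$ and $(r^t)$ are Markov chains with kernel $p$. The total valuation of the deviation and the surplus it loses are
$$V^C(\theta,r)=E\sum_t\delta^tv(\theta^t,a^*(r^t)),\qquad G(\theta,r)=W(\theta)-V^C(\theta,r)=E\sum_t\delta^t\ell(\theta^t,r^t).$$
Every bounded measurable $Z$ is the total transfer of a stationary mechanism, namely the one with $z(\theta)=Z(\theta)-\delta\int Z\,dp_\theta$. This mechanism is *immune to consistent deviations* when $V^C(\theta,r)-Z(r)\le W(\theta)-Z(\theta)$, that is, when
$$Z(\theta)-Z(r)\le G(\theta,r)\quad\text{for all }\theta,r.\tag{3}$$

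**Definition 3.** A representation *pins down the transfers* if only constant functions satisfy (3).

We recall Yoon's conditions. The total valuations are *equi-Lipschitz* if the functions $V^C(\cdot,r)$ share a Lipschitz constant. They are *regular* if $[V^C(\theta+\lambda e,r)-V^C(\theta,r)]/\lambda$ always has limits $D^+V^C(\theta,r;e)$ as $\lambda\downarrow0$ and $D^-V^C(\theta,r;e)$ as $\lambda\uparrow0$. *Property A* requires
$$D^-V^C(\theta,\theta;e)\le D^+V^C(\theta,\theta;e)$$
for every direction $e$ and every $\theta$ at which $W$ is differentiable. Theorem 2 of Yoon (2020) asserts that, for equi-Lipschitz and regular total valuations, Property A is necessary and sufficient for uniqueness.

The second benchmark is the quantile argument of Pavan *et al.* (2014) and Eső and Szentes (2017). We adapt it to kernels that may have atoms and need not be differentiable, to show that neither feature causes trouble in dimension one.

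**Theorem 2.** *Let $d=1$. Suppose that $p$ is $\kappa$-Lipschitz with $\delta\kappa<1$, and that for some $\gamma>0$ every $p_\theta$ dominates $\gamma$ times Lebesgue measure. Then the quantile representation pins down the transfers.*

Proof: Let $F_\theta$ be the distribution function of $p_\theta$, and let $k(\theta,\omega)=\inf\{y:F_\theta(y)\ge\omega\}$ with $\omega$ uniform on $(0,1)$. Quantile couplings are optimal on the line, so
$$E|k(\theta,\omega)-k(r,\omega)|=\int|F_\theta-F_r|\le\kappa|\theta-r|.$$
If $x=k(\theta,\omega)<x'=k(r,\omega)$, then $F_\theta-F_r\ge\gamma(x'-x)$ on $(x,x')$, and hence $\gamma(x'-x)^2\le\kappa|\theta-r|$. Thus the period-$t$ type is a continuous function $X_t$ of the initial type, for every sequence of shocks.

Fix $r<\theta$, and let $x_0,\ldots,x_N$ divide $[r,\theta]$ equally, with $N$ a power of two. By monotone convergence, the total variation $\mathrm{TV}_t$ of $X_t$ on $[r,\theta]$ has expectation at most $\kappa^t$. If $Z$ satisfies (3), then $|Z(\theta)-Z(r)|\le\sum_t\delta^tE\,S_{t,N}$, where
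$$S_{t,N}=\sum_{j=1}^N\big[\ell(X_t(x_j),X_t(x_{j-1}))+\ell(X_t(x_{j-1}),X_t(x_j))\big]\le2L\,\mathrm{TV}_t.$$
By dominated convergence, it suffices to show that $S_{t,N}\to0$ whenever $\mathrm{TV}_t<\infty$.

Let $I(y)$ be the number of solutions of $X_t(x)=y$ in $[r,\theta]$. For a continuous function, the theorem of Banach (1925) gives $\int I=\mathrm{TV}_t$. Let $\rho_N=\max_j|X_t(x_j)-X_t(x_{j-1})|$, which tends to zero, and let $o_N(y)\le 2L$ be the oscillation of $q$ on $\Theta\cap(y-\rho_N,y+\rho_N)$. By (1) and the intermediate value theorem,
$$S_{t,N}\le\int I(y)\,\big(o_N(y)+L\rho_N\big)\,dy.$$
Also by (1), $q(y)+Ly$ is nondecreasing. So $o_N\to0$ outside a countable set, and the integral tends to zero. *Q.E.D.*

## 3 The Impossibility Results

Fix $d\ge2$ and $\varepsilon\in(0,1)$, and put
$$\alpha=\frac{\varepsilon}{4d},\qquad\eta=\frac{\alpha}{14d(d+2)}.$$
The letter $C$ denotes constants that depend only on $d$ and may change from line to line.

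We construct two kernels, (a) and (b), by adding three perturbations to a fixed distribution. The *hole* forces every representation to stretch the edges of a small $n\times n$ grid of types by an average factor of order $\eta\log n$. The *probes* carry probability across each edge of that grid in turn, so a representation cannot confine the stretching to edges that are never used. The *tilt* turns the resulting separation back into Euclidean distance, so that the argument can repeat.

**The grids.** Let $n$ be a large multiple of 4. Let $\nu$ be a smooth probability density supported in the ball of radius $1/(4n)$ about the origin, and let $\nu_y$ be its translate to $y$. Choose $s>0$ so small that
$$ns\le\frac1{16d},\qquad \eta ns\|\nu\|_\infty\le\alpha,\qquad s\|\nabla\nu\|_{L^1}\le1,$$
and such that $1/s$ is a multiple of $4d$.

Let $\Gamma=\{0,\ldots,n-1\}^2\times\{0\}^{d-2}$. An *edge* is a pair of points of $\Gamma$ at distance one. Write $\mathbf 1=(1,\ldots,1)$ and $b_i=(2i-1)/(4d)$. For $i=1,\ldots,d$ and $u\in\Gamma$, put
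$$x_u^i=b_i\mathbf 1+su,\qquad y_u=\tfrac58\mathbf 1+\frac{u}{4n}.$$
All coordinates of $x_u^i$ are multiples of $s$. Let $B_u^i$ be the open cube of side $s/2$ centered at $x_u^i$.

For kernel (a), let $\pi$ be Lebesgue measure on $\Theta$. For kernel (b), let $\pi$ give weight $1-\alpha$ to Lebesgue measure and weight $\alpha$ to the uniform distribution on the points $x_u^i$.

**The tilt and the hole.** The tilt is the signed measure
$$\tau_\theta(dy)=\alpha\sum_i\theta_i(2y_i-1)\,dy.$$
Choose a smooth $H:[0,1]\to[5/8,7/8]$ with $|H'|\le1/(ns)$ that equals $5/8+j/(4n)$ within distance $s/4$ of $b_i+js$, for all $i$ and $j=0,\ldots,n-1$. This is possible because the mean slope needed between consecutive plateaus is at most $1/(2ns)$ in absolute value. Put $m(\theta)=(H(\theta_1),\ldots,H(\theta_d))$, so that $m=y_u$ on $B_u^i$. The hole is $\eta ns(\nu_{y_0}-\nu_{m(\theta)})$. It is supported in $(1/2,1)^d$.

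**The probes.** Fix a smooth probability density with compact support in the open unit cube, and let $\lambda_Q$ be its translated and rescaled copy on a cube $Q$. Let $\lambda_u^i$ be $\lambda_{B_u^i}$ for kernel (a) and the point mass at $x_u^i$ for kernel (b). The probes of grid $i$ are the following signed measures, each with a *cost*.

- For each edge $\{u,u'\}$, take $(\lambda_u^i-\lambda_{u'}^i)/(sn^2)$, with cost $1/n^2$.
- For kernel (a) only, for each $u$, each $g\ge1$ and each of the $2^{dg}$ dyadic subcubes $Q$ of $B_u^i$ of generation $g$, take $4\cdot2^{-dg}(\lambda_Q-\lambda_{Q'})/(sn^2)$, where $Q'$ is the parent of $Q$. Its cost is $4\sqrt d\,2^{-dg-g}/n^2$.

List the probes as $\sigma_1^i,\sigma_2^i,\ldots$, in the same order for every $i$, with costs $\mu_1,\mu_2,\ldots$. Then $|\int\phi\,d\sigma_j^i|\le\mu_j$ for every 1-Lipschitz $\phi$, and $\sum_j\mu_j\le2+4\sqrt d\le6d$.

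We can therefore choose disjoint open intervals $I_j\subset(s/4,3s/4)$ of lengths $s\mu_j/(12d)$. Let $\psi_j$ be a smooth $s$-periodic function whose restriction to $[0,s]$ has compact support in $I_j$, with
$$|\psi_j'|\le\frac\eta{\mu_j},\qquad\int_0^s|\psi_j'|=\frac{\eta s}{24d}.$$
The integral is half of what the slope bound allows, so a smoothed zigzag with arbitrarily small amplitude meets these requirements. Take the amplitude so small that $\psi_j(t)\sigma_j^i$ always has density at most $\alpha2^{-j}$ in absolute value with respect to $\pi$.

The kernel is
$$p_\theta=\pi+\tau_\theta+\eta ns\,(\nu_{y_0}-\nu_{m(\theta)})+\sum_{i=1}^d\sum_j\psi_j(\theta_i)\,\sigma_j^i.\tag{4}$$

**Lemma 1.** *Both (a) and (b) are $\varepsilon$-Lipschitz stochastic kernels of the form $p_\theta(dy)=f(y|\theta)\pi(dy)$ with $|f-1|\le\varepsilon$. For (a), $f$ is jointly continuous. For (b), $f$ is infinitely differentiable in $\theta$, and each derivative is bounded uniformly in $y$ and $\theta$.*

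Proof: See the appendix. *Q.E.D.*

Both kernels thus meet every hypothesis of Theorem 2 except $d=1$. The next lemma is where the second dimension matters.

**Lemma 2.** *For any points $z_u\in\mathbb R^d$, $u\in\Gamma$,*
$$\frac1{n^2}\sum_{u,w\in\Gamma}\Big[\log(1+|z_u-u|)-\log(1+|z_w-u|)\Big]\le16\sqrt d\sum_{\text{edges }\{u,u'\}}|z_u-z_{u'}|.$$

Proof: See the appendix. *Q.E.D.*

**Lemma 3.** *Let $k_0:\Theta\times\Omega\to\Theta$ be measurable, with $k_0(\theta,\cdot)$ distributed as $p_\theta$ for every $\theta$. Put $R_j^i=E\big|\int k_0(x,\omega)\,\sigma_j^i(dx)\big|$. Then, for every $i$,*
$$\sum_jR_j^i\ge R(n):=\frac{\eta\log n}{128\sqrt d}-C_0,$$
*where $C_0$ depends only on $d$.*

Proof: See the appendix. *Q.E.D.*

**Theorem 3.** *Let $d\ge2$ and $\varepsilon\in(0,1)$. If $n$ is large enough, kernels (a) and (b) have the following properties for every $\delta\in[\varepsilon,1)$.*

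*(i) In the $d$-good environment, for every representation there is $c>0$ such that*
$$G(\theta,r)\ge c\,|\theta-r|\quad\text{for all }\theta,r\in\Theta.$$

*(ii) For any valuation and every action-free representation, there is $c>0$ such that*
$$E\sum_t\delta^t|\theta^t-r^t|^2\ge c\,|\theta-r|\quad\text{for all }\theta,r\in\Theta.\tag{5}$$

*For kernel (b), one constant $c$ serves for all these representations, valuations and discount factors.*

Proof: In the $d$-good environment, $a^*$ is constant on $(0,1/2)^d$. So in both cases $k(\cdot,a^*(r),\cdot)$ is one and the same map $k_0$ for all $r\in(0,1/2)^d$. Steps 1 to 3 derive (5) from this fact alone, and Step 4 deduces (i).

For a bounded measurable $F$ on $\Theta^2$, let $TF(\theta,r)=E\,F(\theta^1,r^1)$. The operator $T$ is linear and monotone. Put $\Delta(\theta,r)=|\theta-r|$. For every bounded measurable $\phi$,
$$\Big|\int\phi\,d(p_\theta-p_r)\Big|\le E|\phi(\theta^1)-\phi(r^1)|.\tag{6}$$

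Take $n$ with $R(n)>0$. By Lemma 3, there is a finite set $J$ of indices such that, for all $i$,
$$M_i:=\frac\eta{24d}\sum_{j\in J}R_j^i\ \ge\ M:=\frac{\eta R(n)}{48d}.$$
Kernel (b) has finitely many probes, and for it we let $J$ contain them all. Define
$$\Psi_i(t)=\frac1{M_i}\int_0^t\sum_{j\in J}R_j^i\,|\psi_j'|,\qquad\Lambda(\theta,r)=\sum_i|\Psi_i(\theta_i)-\Psi_i(r_i)|.$$
Each $\Psi_i$ is nondecreasing, fixes every multiple of $s$, and is constant within distance $s/4$ of every such multiple. In particular, $|\Psi_i(t)-t|\le s$.

*Step 1.* We claim that
$$T\Lambda\ge\frac\alpha{14}\,\Delta.\tag{7}$$
Integrate $\Psi_i(y_i)$ against $p_\theta-p_r$, using (4). The tilt contributes $\alpha(\theta_i-r_i)\int_0^1\Psi_i(t)(2t-1)\,dt$, and this integral is at least $1/6-s/2\ge1/7$. Since $|\Psi_i(y_i)-y_i|\le s$, the contribution of the hole is at most
$$\eta ns\,|m(\theta)-m(r)|\,\big(1+s\|\nabla\nu\|_{L^1}\big)\le2\eta\Delta$$
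in absolute value.

On each cube $B_u^{i'}$, the function $\Psi_i(y_i)$ equals the $i$th coordinate of the center. Its integral against $\sigma_j^{i'}$ is therefore at most $\mu_j$ in absolute value. The $\psi_j$ have disjoint supports and $\mu_j|\psi_j'|\le\eta$, so the probes contribute at most $d\eta\Delta$ in absolute value. Summing (6) over $i$ gives $T\Lambda\ge(\alpha/7-d(d+2)\eta)\Delta$, which is (7).

*Step 2.* We claim that
$$M\Lambda\le C\,(T^2\Delta+T\Delta+\Delta)+C'\Delta^2,\tag{8}$$
where $C'<\infty$ depends only on the kernel and on $J$.

Fix $i$ and $j\in J$. Choose a measurable unit vector $e(\omega)$ whose inner product with $\int k_0(x,\omega)\,\sigma_j^i(dx)$ equals the length of that vector. Choose a $C$-Lipschitz function $\chi:\Theta\to[0,1]$ that equals 1 on all the cubes $B_u^i$ and vanishes outside the open cube of side $1/(2d)$ centered at $b_i\mathbf 1$. This is possible because $ns\le1/(16d)$. The latter cube lies in $(0,1/2)^d$ and misses both the hole and the other grids. Put
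$$\phi(x)=\chi(x)\,E[e(\omega)\cdot k_0(x,\omega)].$$
Then $|\phi|\le\sqrt d$ and $\int\phi\,d\sigma_j^i=R_j^i$. Moreover,
$$|\phi(x)-\phi(y)|\le\chi(y)\,E|k_0(x,\omega)-k_0(y,\omega)|+C|x-y|\le(T\Delta+C\Delta)(x,y),$$
because $\chi(y)>0$ implies $y\in(0,1/2)^d$.

Suppose that $\theta_i$ and $r_i$ lie in the same translate of $I_j$ by a multiple of $s$. Then only the tilt and the probe $\sigma_j^i$ contribute to $\int\phi\,d(p_\theta-p_r)$, and (6) gives
$$R_j^i\,|\psi_j(\theta_i)-\psi_j(r_i)|\le T^2\Delta+C\,T\Delta+C\Delta.$$
Between $\theta_i$ and $r_i$, either $\psi_j'$ keeps its sign or $|\psi_j'|\le\|\psi_j''\|_\infty\Delta$ throughout. Hence
$$M_i|\Psi_i(\theta_i)-\Psi_i(r_i)|\le T^2\Delta+C\,T\Delta+C\Delta+R_j^i\|\psi_j''\|_\infty\Delta^2.$$

Suppose instead that $\theta_i$ and $r_i$ lie in no common translate of any $I_j$ with $j\in J$. Let $\rho>0$ be the least distance, over $j\in J$, from the support of $\psi_j$ to the endpoints of $I_j$. Then either $\Psi_i(\theta_i)=\Psi_i(r_i)$ or $|\theta_i-r_i|\ge\rho$. In both cases $M_i|\Psi_i(\theta_i)-\Psi_i(r_i)|\le M_i\rho^{-2}\Delta^2$.

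Summing over $i$ proves (8). The constant $C'$ depends on $k$ only through $J$, since $R_j^i$ is at most $\sqrt d$ times the total variation norm of $\sigma_j^i$.

*Step 3.* The constant $C$ in (8) does not depend on $n$, $s$ or $k$, while $M\to\infty$ as $n\to\infty$. Fix $n$ so large that $14C/(\alpha M)\le\varepsilon^3/3$. Applying $T$ to (8) and using (7), we obtain
$$\Delta\le\frac{\varepsilon^3}3\,(T^3\Delta+T^2\Delta+T\Delta)+C''\,T(\Delta^2),\qquad C''=\frac{14C'}{\alpha M}.$$
Apply $S=\sum_{t\ge0}\delta^tT^t$ to both sides. For $l=1,2,3$ we have $\varepsilon^3ST^l\Delta\le\delta^lST^l\Delta\le S\Delta-\Delta$. Likewise $\varepsilon ST(\Delta^2)\le S(\Delta^2)$. Therefore
$$S\Delta\le S\Delta-\Delta+\frac{C''}\varepsilon\,S(\Delta^2).$$
Since $S\Delta$ is finite, $S(\Delta^2)\ge(\varepsilon/C'')\Delta$, which is (5). For kernel (b) the set $J$ is fixed, so this constant depends only on the kernel.

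*Step 4.* In the $d$-good environment,
$$\ell(\theta,r)=\sum_i|\theta_i-\tfrac12|\,\mathbf 1\{a_i^*(\theta)\ne a_i^*(r)\}.$$
The hole and the probes give mass zero to $\{y_i\ge1/2\}$, and the tilt gives it mass $\alpha\theta_i/4$. So $a_i^*(\theta^1)\ne a_i^*(r^1)$ with probability at least $\beta_i=\alpha|\theta_i-r_i|/4$.

Every atom of $\pi$ has coordinates at most $1/2-3/(16d)$, so the slab $\{|y_i-1/2|\le\beta_i/8\}$ contains no atom. As $f\le2$, its $p_\theta$-probability is at most $\beta_i/2$. Thus
$$T\ell\ge\sum_i\frac{\beta_i}8\cdot\frac{\beta_i}2=\frac{\alpha^2}{256}\,\Delta^2.$$
It follows that $G=S\ell\ge\delta ST\ell\ge(\varepsilon\alpha^2/256)\,S(\Delta^2)$, and (5) yields (i). *Q.E.D.*

To compare this with Yoon's characterization, we need one representation that meets his standing assumptions.

**Lemma 4.** *Kernel (b) has an action-free representation whose total valuations are equi-Lipschitz and regular.*

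Proof: See the appendix. *Q.E.D.*

**Corollary 1.** *Consider the $d$-good environment with either kernel of Theorem 3 and $\delta\in[\varepsilon,1)$.*

*(i) Every outcome efficient and periodic ex-post incentive compatible mechanism is a dynamic Groves mechanism.*

*(ii) No representation pins down the transfers. For kernel (b), a single stationary non-Groves mechanism is immune to consistent deviations under all representations.*

*(iii) Under every representation with regular total valuations, the inequality in Property A fails at almost every type, in every nonzero direction.*

Proof: Part (i) follows from Theorem 1 and Lemma 1. For (ii), Theorem 3 shows that every $c$-Lipschitz function satisfies (3), for instance $Z(\theta)=c\theta_1$.

For (iii), note that $\max_av(\cdot,a)$ is $L$-Lipschitz. So $W$ is $L/(1-\delta\varepsilon)$-Lipschitz and hence differentiable almost everywhere. By Theorem 3,
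$$V^C(\theta+\lambda e,\theta)-V^C(\theta,\theta)\le W(\theta+\lambda e)-W(\theta)-c|\lambda||e|.$$
Wherever $W$ is differentiable, division by $\lambda$ gives
$$D^+V^C(\theta,\theta;e)+c|e|\le\nabla W(\theta)\cdot e\le D^-V^C(\theta,\theta;e)-c|e|.$$
*Q.E.D.*

With Lemma 4, the corollary shows that the necessity half of Yoon's Theorem 2 is false. It cannot be restored by requiring Property A only almost everywhere, or only for some representation. (The proof there treats an auxiliary function as differentiable at zero, but that function inherits any kink of $V^C$.) The sufficiency half is unaffected. The last display also shows that no representation makes the total valuations convex or differentiable, although the one-period valuation is affine in the type.

The freedom left by (3) has an economic meaning, since (3) is the incentive constraint faced by a seller who observes the shocks. Under the hypotheses of Theorem 2, observing the quantile shocks is worth nothing to a seller who implements the efficient rule. In higher dimensions it can be worth almost the whole surplus.

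**Example 1.** Let $d\ge2$, take kernel (b), and let $\delta=\varepsilon$. Let $A=[0,1]^d$ and
$$v(\theta,a)=\theta_1-K|\theta-a|^2,$$
so that $\theta$ is the buyer's ideal product and $a^*(\theta)=\theta$. The initial type is uniform, and the buyer can walk away with zero in period 0. The seller implements the efficient rule. Welfare $W(\theta)=E\sum_t\delta^t\theta_1^t$ does not depend on $K$ and is $1/(1-\varepsilon^2)$-Lipschitz.

If the shocks are private, Theorem 1 makes the total transfer constant. Participation then limits revenue to $\inf W\le\varepsilon/(1-\varepsilon)$.

Now let the seller observe the shocks of any action-free representation. She asks for $r^0$, charges $W(r^0)$, computes the later $r^t$ herself, and supplies $a^*(r^t)$. By Theorem 3(ii), $G(\theta,r)\ge Kc|\theta-r|$, with $c$ independent of $K$ and of the representation. For $K\ge1/(c(1-\varepsilon^2))$, the function $Z=W$ therefore satisfies (3). The seller collects the whole expected surplus, which is at least $1/2$.

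The ratio of the two revenues is at least $(1-\varepsilon)/(2\varepsilon)$, whichever action-free representation is chosen.

## 4 Conclusion

For one player and action-independent contracting kernels that dominate a positive multiple of Lebesgue measure, dynamic Groves mechanisms are unique in every dimension. Consistent deviations establish this throughout the class if and only if the dimension is one. In higher dimensions the obstacle lies in the inequalities (3) themselves. No weakening of Property A and no better choice of stationary representation can remove it.

Three limitations remain. Our grids have size exponential in a power of $1/\varepsilon$, so $c$ is very small and $K$ in Example 1 is very large. Kernel (a) has a Lebesgue density and kernel (b) is smooth in the current type, and we do not know whether one example can have both properties. Finally, we have not treated representations that depend on the whole history of shocks, which lie outside Definition 2.

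## Appendix

**Proof of Lemma 1:** Each perturbation in (4) has total mass zero. With respect to $\pi$, the tilt, the hole and the probes have densities at most $2d\alpha$, $2\alpha$ and $d\alpha$ in absolute value. Hence $|f-1|\le4d\alpha=\varepsilon$, and $p_\theta$ is a probability measure. For (a), $f$ is a uniformly convergent series of continuous functions. For (b), the sum is finite, and each term has bounded derivatives of all orders in $\theta$.

Let $\phi$ be 1-Lipschitz. After subtracting a constant, we may assume $|\phi|\le\sqrt d$. In $|\int\phi\,d(p_\theta-p_r)|$, the tilt accounts for at most $d\alpha|\theta-r|$ and the hole for at most $\eta ns|m(\theta)-m(r)|\le\eta|\theta-r|$. For each $i$, the partial sums of $\sum_j\psi_j(t)\int\phi\,d\sigma_j^i$ are $\eta$-Lipschitz in $t$, because the $\psi_j$ have disjoint supports. So is their limit. The total is at most $(d\alpha+\eta+d\eta)|\theta-r|\le\varepsilon|\theta-r|$. *Q.E.D.*

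**Proof of Lemma 2:** Let $\bar z$ be a coordinatewise median of the points $z_u$. By concavity of the logarithm, each bracket is at most
$$\frac{|z_u-z_w|}{1+|z_w-u|}\le\frac{|z_u-\bar z|+|z_w-\bar z|}{1+|z_w-u|}.$$
The left side of the lemma is therefore at most $\sum_u\beta_u|z_u-\bar z|$, where
$$\beta_u=\frac1{n^2}\sum_w\Big[\frac1{1+|z_w-u|}+\frac1{1+|z_u-w|}\Big].$$

A ball of radius $R$ contains at most $4(1+R)^2$ points of $\Gamma$. So for any $\zeta\in\mathbb R^d$, the $j$th nearest point $u$ of $\Gamma$ has $1+|\zeta-u|\ge\sqrt j/2$. Thus $\sum_{u\in U}(1+|\zeta-u|)^{-1}\le4\sqrt{|U|}$ for every $U\subset\Gamma$, and
$$\sum_{u\in U}\beta_u\le4\sqrt{|U|}+\frac{4|U|}n\le8\sqrt{|U|}.$$

Let $\partial U$ be the set of edges with exactly one end in $U$. We claim that $|\partial U|\ge\sqrt{|U|}/2$ when $|U|\le n^2/2$. If $U$ contains a full row, at least $n/2$ columns meet both $U$ and its complement, and each contains an edge of $\partial U$. A full column is treated in the same way. Otherwise every row and column that meets $U$ contains an edge of $\partial U$, and $U$ meets at least $\sqrt{|U|}$ rows or at least $\sqrt{|U|}$ columns. This proves the claim, and so $\sum_{u\in U}\beta_u\le16|\partial U|$ for such $U$.

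Fix a coordinate $i$. Apply the last bound to $\{u:z_{u,i}>t\}$ for $t>\bar z_i$ and to $\{u:z_{u,i}<t\}$ for $t<\bar z_i$. Integration over $t$ gives
$$\sum_u\beta_u|z_{u,i}-\bar z_i|\le16\sum_{\text{edges}}|z_{u,i}-z_{u',i}|.$$
Sum over $i$ and use $|x|\le\sum_i|x_i|\le\sqrt d\,|x|$. *Q.E.D.*

**Proof of Lemma 3:** Fix $i$ and any points $\xi_u\in B_u^i$. Apply Lemma 2 to $z_u=4n(k_0(\xi_u,\omega)-y_0)$. With $g_u(y)=\log(1+4n|y-y_u|)$, the bracket indexed by $(u,w)$ has expectation $\int g_u\,d(p_{\xi_u}-p_{\xi_w})$. Every $\psi_j$ vanishes at the coordinates of the points $\xi_u$, so
$$p_{\xi_u}-p_{\xi_w}=(\tau_{\xi_u}-\tau_{\xi_w})+\eta ns\,(\nu_{y_w}-\nu_{y_u}).$$

The first term has mass zero and density at most $d\alpha ns\le ns$ in absolute value. The function $g_u-\log(4n)=\log(\frac1{4n}+|y-y_u|)$ has $L^1(\Theta)$ norm at most $C$, since a logarithmic singularity is integrable. This term therefore contributes at least $-Cns$.

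For the second term, $\int g_u\,\nu_{y_u}\le\log2$ and $\int g_u\,\nu_{y_w}\ge0$. For each $u$, at least half of the points $w$ satisfy $|w-u|\ge n/4$, and for these $\int g_u\,\nu_{y_w}\ge\log(n/4)$.

The left side of Lemma 2 thus has expectation at least $n^3s\,[\frac\eta2\log(n/16)-C]$. Dividing by $64\sqrt d\,n^3s$, we obtain, for a suitable $C_0$,
$$\frac1{sn^2}\,E\sum_{\text{edges}}|k_0(\xi_u,\omega)-k_0(\xi_{u'},\omega)|\ge R(n).\tag{9}$$
For kernel (b), take $\xi_u=x_u^i$. The left side of (9) is then $\sum_jR_j^i$.

For kernel (a), average (9) over independent points $\xi_u$, each uniform on $B_u^i$. Fix $\omega$ and write $k_Q=\int k_0(x,\omega)\lambda_Q(x)\,dx$. The map $k_0(\cdot,\omega)$ is bounded and measurable, and $\lambda_Q$ is at most a fixed multiple of $1/\mathrm{vol}(Q)$. By the Lebesgue differentiation theorem, for almost every $\xi\in B_u^i$ we have $k_Q\to k_0(\xi,\omega)$ along the dyadic cubes containing $\xi$. Telescoping shows that the mean of $|k_0(\xi_u,\omega)-k_{B_u^i}|$ over $\xi_u$ is at most
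$$\sum_{g\ge1}\sum_Q2^{-dg}|k_Q-k_{Q'}|,$$
where $Q$ ranges over the subcubes of $B_u^i$ of generation $g$. Each $u$ belongs to at most four edges. By the triangle inequality, the average of the left side of (9) is at most
$$\frac1{sn^2}\,E\Big[\sum_{\text{edges}}|k_{B_u^i}-k_{B_{u'}^i}|+4\sum_u\sum_{g\ge1}\sum_Q2^{-dg}|k_Q-k_{Q'}|\Big]=\sum_jR_j^i.$$
*Q.E.D.*

**Proof of Lemma 4:** We use rejection sampling with common draws, as in Kleinberg and Tardos (2002). Let $\omega=(Y_l,U_l)_{l\ge1}$ consist of independent variables, with $Y_l$ distributed as $\pi$ and $U_l$ uniform on $(0,2)$. Let $k(\theta,\omega)=Y_l$ for the first $l$ with $U_l\le f(Y_l|\theta)$, and let it be a fixed type if there is no such $l$. This is a representation of $p$.

Write $f=f(\cdot|\theta)$ and $g=f(\cdot|r)$, and consider the first draw accepted for at least one of $\theta$ and $r$. If only one of them accepts it, the other obtains an independent sample from the later draws. Hence $E\,V^C(\theta^1,r^1)$ equals
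$$\frac{\int\min\{f,g\}(x)\,V^C(x,x)\,\pi(dx)+\iint\big[(f-g)^+(x)\,g(y)+f(x)\,(g-f)^+(y)\big]V^C(x,y)\,\pi(dx)\pi(dy)}{\int\max\{f,g\}\,d\pi}.$$
The function $V^C$ is bounded, and $\theta$ enters this expression only through $f$. By Lemma 1, each integrand is Lipschitz in $\theta$, uniformly in $r,x,y$, and has one-sided directional derivatives in $\theta$. By dominated convergence, the integrals have the same properties. The denominator is at least one, so the ratio has them too. The lemma follows from $V^C(\theta,r)=v(\theta,a^*(r))+\delta E\,V^C(\theta^1,r^1)$. *Q.E.D.*

## REFERENCES

Banach, S. (1925), "Sur les lignes rectifiables et les surfaces dont l'aire est finie," *Fundamenta Mathematicae* 7, 225-236.

Battaglini, M. and Lamba, R. (2019), "Optimal dynamic contracting: The first-order approach and beyond," *Theoretical Economics* 14, 1435-1482.

Bergemann, D. and Strack, P. (2015), "Dynamic revenue maximization: A continuous time approach," *Journal of Economic Theory* 159, 819-853.

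Carbajal, J. C. (2010), "On the uniqueness of Groves mechanisms and the payoff equivalence principle," *Games and Economic Behavior* 68, 763-772.

Cavallo, R. (2008), "Efficiency and redistribution in dynamic mechanism design," *Proceedings of the 9th ACM Conference on Electronic Commerce*, 220-229.

Eső, P. and Szentes, B. (2017), "Dynamic contracting: An irrelevance theorem," *Theoretical Economics* 12, 109-139.

Gartland, C. and Ostrovskii, M. (2026), "Lower estimates for $L_1$-distortion of transportation cost spaces," arXiv:2602.14852.

Green, J. and Laffont, J.-J. (1977), "Characterization of satisfactory mechanisms for the revelation of preferences for public goods," *Econometrica* 45, 427-438.

Hinderer, K. (2005), "Lipschitz continuity of value functions in Markovian decision processes," *Mathematical Methods of Operations Research* 62, 3-22.

Holmström, B. (1979), "Groves' scheme on restricted domains," *Econometrica* 47, 1137-1144.

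Kleinberg, J. and Tardos, É. (2002), "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *Journal of the ACM* 49, 616-639.

Krähmer, D. and Strausz, R. (2015), "Ex post information rents in sequential screening," *Games and Economic Behavior* 90, 257-273.

Li, C. T. and Anantharam, V. (2019), "Pairwise multi-marginal optimal transport and embedding for earth mover's distance," arXiv:1908.01388.

Naor, A. and Schechtman, G. (2007), "Planar earthmover is not in $L_1$," *SIAM Journal on Computing* 37, 804-826.

Pavan, A., Segal, I. and Toikka, J. (2014), "Dynamic mechanism design: A Myersonian approach," *Econometrica* 82, 601-653.

Yoon, K. (2020), "The uniqueness of dynamic Groves mechanisms on restricted domains," arXiv:2006.14190.
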